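# Space-Constrained Reachability for Weakly Synchronised Fork–Join Programs with Reversal-Bounded Counters Is 2-NEXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hague and Lin proved that reachability is NP-complete for weakly synchronised ground-tree rewrite systems with reversal-bounded counters, a model of recursively parallel programs with integer variables. Their specifications describe only the two ends of a run. We ask whether they can also describe the space used in between, such as the size of the tree or the number of threads. For systems whose rules are local steps, forks and joins, we show that one extra variable bounding the space makes the problem 2-NEXPTIME-complete. The lower bound needs only two threads, one change of control state, and counters that are only incremented. It also applies when the model is extended with one semaphore. If the space bound is given in binary, the problem is NEXPTIME-complete. Finally, with the regular rewrite rules of the full model, reachability under one inequality between two leaf counts is undecidable.

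## 1 Introduction

Programs with recursion and shared memory have an undecidable reachability problem, so they are often analysed by limiting the communication between threads [15]. Hague and Lin [7] developed this approach for programs that create threads recursively and share integer variables. A configuration consists of a tree, a control state and a valuation of counters. They bound the number of changes of the control state and the number of reversals of each counter. Reachability between sets described by tree automata and Presburger formulas then reduces in polynomial time to existential Presburger arithmetic.

Counters can record cumulative quantities, such as the number of threads ever created. Peak quantities, such as the number of threads alive at once, are harder to record: the obvious counter reverses whenever a join follows a fork. These are among the main quantities of interest in a parallel program, and Hague and Lin note that resource costs had not been studied for tree rewriting. It is therefore natural to ask whether their theorem survives the addition of one such quantity.

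**Contributions.** We add to the target formula a variable $s$ that bounds the space of every tree in the run. One can then ask, for example, whether a program can produce $x$ outputs using at most $x/10$ stack frames.

For weakly synchronised systems with fork and join rules, we show that this problem is 2-NEXPTIME-complete (Theorem 1). By the nondeterministic time hierarchy theorem, there is not even an exponential-time reduction to existential Presburger arithmetic.

The reason is that free space is a communication channel. A thread can measure it by growing its stack, and one linear equation can force all measurements to be exact. Two threads can then exchange doubly exponentially many bits while the control state stays the same. For the upper bound, we show that every positive instance has a witness of doubly exponential length.

As consequences, the problem is NEXPTIME-complete when $s$ is given in binary, and adding one semaphore to the model of [7] makes reachability 2-NEXPTIME-hard. We also show that, with general regular rules, requiring one counting inequality throughout the run is undecidable (Theorem 9).

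**Related Work.** Weakly synchronised ground-tree rewriting was studied by Lin [12]. Our treatment of reversal-bounded counters follows [7,8].

The first step of our lower bound uses systems of linear constraints and inequalities $z\le xy$. McAllester et al. [14] introduced these *prequadratic* systems, and they were recently shown to be NEXPTIME-complete by forcing doubly exponential values [18]. Bizière et al. [3] also produce such values, using two non-negative counters and additional integer counters. Forcing many inequalities to be tight by fixing their sum is familiar from lower bounds for Petri nets [5]. We claim none of these ideas. What is new in our lower bound is the channel between threads, which gains a further exponential over [18].

With one non-negative counter, additional integer counters and no threads, reachability is NP-complete [3]. With one non-negative counter and one stack, it is decidable [2].

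The space needed to schedule a given parallel computation is a classical subject [4,9]. Lang and Löding [10] study resource bounds for sequential pushdown systems. Baumann et al. [1] show that context-bounded safety for thread pools of a given size is EXPSPACE-complete. Their model has no joins, and the pool size is not related to program variables.

## 2 Preliminaries

**Trees.** We consider finite trees over a ranked alphabet. Symbols of arity 0 are *leaves*. An NTA is a non-deterministic finite tree automaton. Two nodes are *incomparable* if neither is an ancestor of the other.

**Derivation trees.** The nodes of a derivation tree of a context-free grammar are labelled by productions. The *head* of a node is the left-hand side of its production, and an $X$-node is a node with head $X$. The vector $\Psi(T)$ counts the productions in $T$. When productions have weights, the *height* of a node is the largest total weight of a downward path starting at it. *Depth* ignores weights.

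Let $v$ be a proper descendant of $u$ with the same head. The subtree of $u$ without the subtree of $v$ is a *pump*, with *top* $u$ and *hole* $v$. The path from $u$ to $v$, excluding $v$, is its *spine*. The subtrees hanging from the spine are its *side trees*. A pump can be cut out, and it can be inserted directly above any node with the same head.

We use the following count for grammars with $n$ nonterminals and at most two children per node. Suppose $k$ nodes of a forest are marked, including its roots, and every pump contains a marked node. The ancestors of marked nodes then consist of at most $2k$ marked or branching nodes and at most $2k$ stretches of at most $n$ nodes. All other subtrees have depth at most $n$. So the forest has $k\cdot 2^{O(n)}$ nodes.

**Presburger arithmetic.** All Presburger formulas are existential, with constants in binary.

## 3 Formal Models

**Ground-tree rewrite systems with counters.** We recall the model of [7], omitting output labels. An *rbGTRS* has finitely many control states, integer counters, and rules
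$$(p,\mathcal T,\theta)\to(p',\mathcal T',\mu).$$
The guard $\theta$ is a Boolean combination of comparisons of counters with constants. If $\theta$ holds, the rule changes the control state from $p$ to $p'$, adds the vector $\mu$ to the counters, and replaces a subtree accepted by the NTA $\mathcal T$ with a tree accepted by $\mathcal T'$.

In a run, each counter may switch between non-decreasing and non-increasing behaviour at most $r$ times, where $r$ is given in unary. The system is *weakly synchronised* if the only cycles of its control graph are self-loops. A *symbolic config-set* $(p,\mathcal T,\varphi)$ contains the configurations with state $p$, a tree accepted by $\mathcal T$, and counters satisfying the Presburger formula $\varphi$.

**Fork–join systems and space.** An rbGTRS is *fork–join* if the tree part of each rule has one of the forms
$$a\to b,\qquad a\to f(b_1,\dots,b_k),\qquad f(b_1,\dots,b_k)\to a,$$
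where $a,b,b_1,\dots,b_k$ are leaves. These are local steps, forks and joins. For $k=1$ the last two are calls and returns.

A *weight function* $\omega$ assigns a natural number, in binary, to each non-leaf symbol. The *space* of a tree is the sum of the weights of its nodes. If $\omega$ is the arity, the space is the size of the tree minus one. If $\omega$ is the arity minus one, the space is the number of leaves minus one.

> **Space-Constrained Reachability**
>
> **Instance:** an rbGTRS, a weight function, and symbolic config-sets $(p_1,\mathcal T_1,\varphi_1)$ and $(p_2,\mathcal T_2,\varphi_2)$, where $\varphi_2$ has an additional free variable $s$.
>
> **Question:** is there, for some $s\in\mathbb N$, a run from the first set to the second in which every tree has space at most $s$?

*Remark.* For $\omega=0$ this is the global reachability problem of [7]. General rules can be decomposed into forks and joins, but the decomposition need not preserve space. The fork–join assumption is therefore a restriction of our upper bound.

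## 4 Complexity

This section proves our main result.

**Theorem 1.** *Space-constrained reachability for weakly synchronised fork–join rbGTRS is 2-NEXPTIME-complete. Hardness holds when $\omega$ is the arity, trees have at most two leaves, there are two control states, and the counters are only incremented and occur in no guard.*

For the lower bound, one thread first computes a doubly exponential number, and two threads then check a tiling of that size. For the upper bound, we describe runs by derivation trees and show that these can be made small.

### 4.1 The lower bound

We are given $q$ in unary, a set of tiles with horizontal and vertical matching relations, and a tile $t_0$. We must decide whether the square of side $N=2^{2^q}$ can be tiled with $t_0$ in the first corner. This is 2-NEXPTIME-complete by the usual encoding of Turing machines [6]. The tiles are part of the input, so they can spell out the input word. With side $2^q$, the problem is NEXPTIME-complete.

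Our system has one binary symbol, and its other non-leaf symbols are unary. Each thread is thus a pushdown automaton whose state is its leaf. Counters start at zero and count uses of chosen rules. All linear conditions below are placed in $\varphi_2$.

To make a *probe*, a thread pushes any number of special symbols and then pops them all. It adds the height of the probe to a counter and remembers this height modulo 4.

**Doubly exponential numbers.** To enforce $z\le xy$, a single thread pushes $u$ padding symbols, makes $x$ probes of total height $z$, and pops the padding. The formula requires $u+y=s$, so each probe has height at most $y$. Conversely, any solution of $z\le xy$ can be realised if $s\ge y$. By running such gadgets in sequence, we can impose any prequadratic system of polynomial size.

Suppose that $D=BC$ has been enforced and that $a\le C$. Then
$$z\le Ba,\qquad z'\le B(C-a),\qquad z+z'=D$$
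enforce $z=Ba$. Start with $B_0=2$ and $D=2C_0$. For $j<q$, use this device to enforce
$$B_{j+1}=B_jB_j,\qquad C_j=B_jC_{j+1}.$$
Inductively $D=B_jC_j$, and $B_q=N$. Three more multiplications by $B_q$ give $N^2$, $N^3$ and $N^4$. All these constraints are satisfiable with $C_q=N^3$. We may therefore use polynomials in $N$ of degree at most four in $\varphi_2$.

**Sending bits.** The threads communicate through the order of their moves.

**Lemma 2.** *Two threads make $\ell$ moves each, and the moves are numbered $1,\dots,2\ell$ in order of execution. Let $x,y\in\{0,1\}^\ell$. Suppose that, modulo 4, the $i$th move of the left thread has number $2i-1+x_i$ and that of the right thread has number $2i-y_i$. Then $x=y$. Conversely, if $x=y$ then such an order exists.*

*Proof.* Suppose the first $2i-2$ moves are shared equally. Move $2i-1$ is the $i$th move of one thread. Move $2i$ cannot be its next move, whose number is congruent to $2i+1$ or $2i+2$. So move $2i$ is the $i$th move of the other thread. We get $x_i=y_i=0$ if the left thread went first, and $x_i=y_i=1$ otherwise. This also describes the order needed for the converse. ∎

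**Checking the tiling.** Encode a tile, together with a flag marking the end of a row, by $e$ bits, where 4 divides $e$. Put $m=eN$ and $\ell=e(N^2-N)$. After the arithmetic gadgets, the thread pushes $u$ padding symbols and forks. We require $u+2+2\ell+m=s$, so the two stacks share exactly $2\ell+m$ cells. Counters enforce all the numbers of moves stated below.

In the first control state, each thread makes $\ell$ moves. A move pushes a bit and then makes a probe. Number the moves by the times of their pushes. No bit is popped in this state, so the probe of move $j$ has height at most $2\ell+m-j$. We require the total height of these probes to be
$$\sum_{j=1}^{2\ell}(2\ell+m-j)=2\ell m+\ell(2\ell-1).$$
Every probe must then attain its bound. Each thread thus learns the numbers of its moves modulo 4, and it checks the condition of Lemma 2 for the bits it pushes. Hence both threads push the same word $w$.

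After its moves, the left thread pushes a further word $v$ of length $m$. In its finite control it checks that:

- $wv$ spells a sequence of tiles starting with $t_0$;
- every unflagged tile matches the next tile horizontally;
- in $v$, exactly the last tile is flagged.

The control state then changes, with the shared space full. In the second state, each thread again makes $\ell$ moves. A move now makes a probe and then pops a bit. Number the moves by the times of their pops. The probe of move $j$ has height at most $j-1$, and we require the total to be $\ell(2\ell-1)$. Again every probe attains its bound.

The right thread uses Lemma 2 to send each bit that it pops. As the left stack is one row longer, the left thread sees each tile together with the tile in the same column of the preceding row. It checks that they match vertically and have equal flags. The target set requires both threads to have finished their moves and passed their checks.

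In an accepting run, the flags lie exactly at the ends of rows, so $wv$ is a tiling. Conversely, given a tiling, choose $s$ large enough for the arithmetic gadgets. Execute the moves one at a time, in the order of Lemma 2, letting each probe fill the free space. This is an accepting run, and the lower bound follows.

If each unary symbol is given an idle second child, the same proof works with the number of leaves as the measure.

**Corollary 3.** *Global reachability for weakly synchronised fork–join rbGTRS is 2-NEXPTIME-hard if one additional counter may reverse arbitrarily often, even if that counter is tested only to keep it non-negative.*

*Proof.* Raise the additional counter to an arbitrary value $s$, recording $s$ in an ordinary counter. Then let it hold the free space in the construction above. ∎

### 4.2 The upper bound

**Removing the counters.** Following [7], the *mode* of a configuration records its control state and three facts about each counter: its direction, its number of reversals, and its position relative to the constants in guards. The mode changes only polynomially often.

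Guess the sequence of modes and cut the run into *stages*. A stage is either one transition that changes the mode or a stretch within one mode. Guess the rule for each stage of the first kind. In a stage of the second kind, permit the rules that keep the control state, have true guards and respect the directions.

Counters are monotone within a stage, so their modes need only be checked at its ends. These checks are linear constraints on how often each rule is used in each stage.

Add a first stage that builds the initial tree from a fresh leaf $a_0$ by running $\mathcal T_1$ top-down. Add a last stage that reduces the final tree to a fresh leaf $a_1$ by running $\mathcal T_2$ bottom-up. Neither increases the space needed. Finally, guess which atoms of $\varphi_1$ and $\varphi_2$ hold.

We now seek a run from $a_0$ to $a_1$, within space $s$, that uses rule sets $R_1,\dots,R_\kappa$ in this order. The rule counts, $s$, and some further variables over $\mathbb N$ must satisfy a system of linear equations.

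**A grammar for runs.** A *frame* is an occurrence of a non-leaf symbol in the run. It is *local* if it is created and removed in the same stage, and *long* otherwise. We give stage $i$ two indices, $(i,-)$ and $(i,+)$, for removing and for creating long frames.

For an index $h=(i,\pm)$, the *local* nonterminal $[a,b]_h$ describes runs from leaf $a$ to leaf $b$ within stage $i$. Its productions are:

- $[a,a]_h\to\varepsilon$ and $[a,b]_h\to[a,c]_h\,[c,b]_h$;
- $[a,b]_h\to\varepsilon$, for each rule $a\to b$ in $R_i$;
- $[a,b]_h\to[c_1,d_1]_h\cdots[c_k,d_k]_h$, for each pair of rules $a\to f(c_1,\dots,c_k)$ and $f(d_1,\dots,d_k)\to b$ in $R_i$.

The last production has weight $\omega(f)$, and the others have weight zero.

All other nonterminals are *long*. The nonterminal $\langle a,i,b,j\rangle$ describes a position that evolves from $a$ to $b$, starting no earlier than stage $i$, whose enclosing frame is removed in stage $j$. Its productions are:

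- $\langle a,i,a,j\rangle\to\varepsilon$;
- $\langle a,i,b,j\rangle\to[a,c]_h\,\langle c,i',b,j\rangle$, for a stage $i'$ with $i\le i'\le j$, where $h=(i',-)$ if $i'=j$ and $h=(i',+)$ otherwise;
- $\langle a,i,b,j\rangle\to F\,\langle c,j',b,j\rangle$ and $F\to\langle c_1,i',d_1,j'\rangle\cdots\langle c_k,i',d_k,j'\rangle$, with $F$ fresh, for $i\le i'<j'\le j$ and rules $a\to f(c_1,\dots,c_k)$ in $R_{i'}$ and $f(d_1,\dots,d_k)\to c$ in $R_{j'}$.

Long productions have a weight $w_h$ for each index $h$. The production of $F$ has $w_{(i',+)}=w_{(j',-)}=\omega(f)$. All other weights so far are zero.

The start symbol derives $\langle a_0,1,a_1,\kappa+1\rangle\,P$. The nonterminal $P$ has a production $P\to\varepsilon$ and several loops $P\to P$. There is one loop with $w_h=1$ for each $h$, representing unused space. There is also one weightless loop for each variable of the linear system, including $s$. For $h=(i,\pm)$, add the equation
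$$s=w_h(T)+\mathrm{span}_i .$$
Here $w_h(T)$ sums $w_h$ over the derivation tree $T$, and $\mathrm{span}_i$ is the total weight of frames created before stage $i$ and removed after it.

All equations now have the form $A\Psi(T)=b$. Split productions so that nodes have at most two children. Let $n\ge2$ bound the numbers of nonterminals, productions, indices and equations, and let $W=2^n$ bound all weights and coefficients in absolute value. We can take $n$ polynomial in the input.

An *$h$-block* is a maximal local subtree with index $h$. A *priority function* for $h$ assigns natural numbers to long nodes and $h$-blocks, never increasing from parent to child. Its *supply* is
$$S_h(\theta)=\sum\{\,w_h(u): u\text{ is a long node of priority less than }\theta\,\}.$$
The function is *admissible* if every $h$-block of priority $\theta$ has height at most $S_h(\theta)$. A derivation tree is *good* if $A\Psi(T)=b$ and it has an admissible priority function for each $h$.

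**Lemma 4.** *The required run exists if and only if there is a good tree.*

*Proof.* Given a run, take its derivation tree and use the loops of $P$ to satisfy the equations. Let $h=(i,+)$. For each $h$-block $v$ of positive height, choose a time $\tau_v$ when all frames on its heaviest path are alive. Give these blocks positive priorities, with higher priorities for earlier times. Give the other $h$-blocks priority zero. Give each long node the largest priority of an $h$-block below it, or zero if there is none.

A long frame with $w_h>0$ and priority at least that of $v$ was created before $\tau_v$ and survives stage $i$. It is therefore alive at $\tau_v$, as are the frames counted by $\mathrm{span}_i$. The equation for $s$ now gives admissibility. The case $h=(i,-)$ is symmetric in time.

Conversely, given a good tree, execute stage $i$ as follows.

1. Remove the long frames due for removal, by increasing $(i,-)$-priority, with descendants first on ties. Just before removing a frame, run the $(i,-)$-blocks directly inside it.
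2. Run the $(i,+)$-blocks that lie directly inside an older frame or at the root.
3. Create the new long frames, by decreasing $(i,+)$-priority, with ancestors first on ties. Just after creating a frame, run the $(i,+)$-blocks directly inside it.

Blocks at one position run in their given order. Each runs depth-first and so needs space equal to its height. This schedule respects the order of events at every position. When an $h$-block of priority $\theta$ runs, every live long frame is counted by $\mathrm{span}_i$ or has $h$-priority at least $\theta$. The free space is therefore at least $S_h(\theta)$. ∎

The next lemma is an instance of Lawler's scheduling rule [11].

**Lemma 5.** *Suppose $T$ has an admissible priority function for $h$. Give each $h$-block a budget no larger than its height. As new priorities, give each $h$-block its budget, and each long node the largest budget of an $h$-block below it, or zero. The new supply satisfies $\theta\le S_h(\theta)$ for every budget $\theta$.*

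*Proof.* Let $\theta>0$. Among the blocks of budget at least $\theta$, take one, $v$, of least old priority. A long node of smaller old priority has none of these blocks below it, so its new priority is less than $\theta$. Hence $S_h(\theta)$ is at least the old supply for $v$. This is at least the height of $v$, which is at least $\theta$. ∎

**Subtrees of bounded height.** Fix $Q\ge B_0:=2^{2^{5n}}$. A *slot* is a pair $(X,c)$ with $X$ local and $c\le Q$. It may be filled by any tree with head $X$ and height at most $c$. A *shape* consists of an integer vector, with entries at most $Q$ in absolute value, and at most $Q$ slots. A *core* is defined in the same way, with a number $k\ge1$ in place of these last two bounds.

Given a core and a set of shapes, a *plan* consists of the core, a multiset of the shapes, and a filling of all their slots. Its *value* is the sum of all their vectors and of $A\Psi(t)$ over all fillings $t$. Its *size* is the number of shapes plus the number of nodes in fillings.

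**Lemma 6.** *There is $\gamma=2^{\mathrm{poly}(n)}$, depending only on $n$, such that if a plan of value zero exists, then one exists of size at most $kQ^\gamma$.*

The proof is in the appendix. Note that a tree of height $Q$ can have exponentially many nodes in $Q$, so enumerating fillings would not give this bound.

**Small good trees.** We can now bound the size of a witness.

**Proposition 7.** *If there is a good tree, there is one with at most $2^{2^{\mathrm{poly}(n)}}$ nodes.*

*Proof.* Let $T$ be good. For each local $X$, let $\sigma_X$ be the largest $k$ such that $T$ has $k$ pairwise incomparable $X$-nodes of height at least $k$.

Let $g=2^{\mathrm{poly}(n)}$ be the exponent from Step 5 below, which depends only on $n$. For some $B=B_0^{(g+2)^j}$ with $0\le j\le n$, no $\sigma_X$ lies in $[B,B^{g+2})$. Put $K=B^{g+1}$ and $\Lambda=(nW)!\le B$. Call $X$ *poor* if $\sigma_X<B$, and *rich* otherwise. Thus $\sigma_X\ge BK$ for rich $X$. By *few* we mean at most $KB^{O(n)}$.

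We shall cut $T$ into a core with few nodes and a multiset of small items.

*Step 1: floating pumps.* Call a local node *tall* if its height in $T$ is at least $B$. Let $Z$ consist of the local nodes whose subtree contains a tall node with a poor head. The lowest nodes of $Z$ are tall, poor and incomparable. So $Z$ is a union of at most $nB$ paths.

For each rich $X$, choose $K$ incomparable $X$-nodes outside $Z$ of height at least $BK$. Call them *hosts*. Repeatedly cut out a smallest pump that contains no host and whose top and hole are tall and outside $Z$. These *floating* pumps have rich heads and at most $n$ spine nodes.

A subtree outside $Z$ that contains neither a host nor such a pump has height at most $B+nW\le2B$. In particular, this holds for the side trees of floating pumps. By the count in Section 2, at most $4n^2K$ remaining nodes outside $Z$ have a host in their subtree.

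Add $K$ to the weight of each host, reserving space for floating pumps. A subtree rooted outside $Z$ now has height at most
$$4n^2KW+nK+2B\le BK.$$
Every host had height at least $BK$ in $T$, so no block is higher than before.

*Step 2: priorities.* Call a local node *high* if its present height exceeds $2B$. Every high node is in $Z$ or has a host in its subtree. Replace each maximal local subtree whose root is not high by a slot whose bound is its height. Replace the side trees of floating pumps by slots with bound $2B$. From now on, a slot contributes its bound to heights.

Give a block budget $BK$ if it contains a host but no node of $Z$. Give every other block its present height as budget. Take the priorities from Lemma 5. Call a budget *large* if it exceeds $2B$. Large budgets belong to high blocks, and there are at most $nB+1$ of them for each index.

For each $h$, define the *ramp* to be the $2B$ long nodes of least priority among those with $w_h>0$, or all of them if there are fewer. For every budget $\theta\le2B$, the ramp alone supplies at least $\theta$. Indeed, either it contains all weighted nodes of priority below $\theta$, or all its $2B$ nodes have priority below $\theta$.

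For a long node $u$, let $c(u)$ be the minimum of $2B$ and the priorities of ramp nodes at or above $u$. If the priority of $u$ is below $c(u)$, raise it to $c(u)$. Priorities still never increase downwards. Ramp priorities and supplies for large budgets are unchanged. Moreover, long nodes now have constant priority throughout any subtree with no ramp node and no high block.

*Step 3: bundles.* Colour each long node by its head and its priorities for all indices. There are $B^{O(n)}$ colours. Mark the root, the ramps, the parents of high blocks, and one node of each colour.

Repeatedly cut out a smallest unmarked pump whose top and hole are long and have the same colour. Priorities are constant on its spine and on the long nodes of each side tree. It therefore has $2^{O(n)}$ nodes. Few long nodes remain, by the count in Section 2 with colours in place of heads along the stretches. Each pump can be inserted, with its priorities, above the marked node of its colour.

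The supplies that a pump contributes to the large budgets are determined by its colour and the total weights of its spine and side trees. Thus there are $B^{O(n)}$ possible supply vectors. Group pumps with equal vectors into *bundles* of $\Lambda$ pumps, and reinsert the leftovers. A bundle supplies a multiple of $\Lambda$, at most $\Lambda B$, to each large budget.

*Step 4: layers.* A *segment* is a maximal path of high nodes in $Z$, each having exactly one high child. There are few segments, and few high nodes outside them.

In each segment, mark one node of each head. Repeatedly cut out a smallest unmarked pump whose top and hole lie in that segment. Each has at most $n$ spine nodes, and its side trees are slots. It can be reinserted above the corresponding marked node. Group pumps from the same segment with the same positive weight into *strips* of total weight $\Lambda$. Reinsert the leftovers of positive weight.

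What remains is the core, which has few nodes. Its blocks have height at most some $C=KB^{O(n)}$. Whatever strips we insert, only paths through lowest high nodes matter for the height of a high block. This is because a slot beside a segment has bound at most $2B$, whereas a lowest high node has height greater than $2B$.

For each index $h$ and large budget $\theta$, reinsert at most $C$ bundles so that the core supplies at least $\min(\theta,C)$. After doing this for all pairs $(h,\theta)$, let $S$ be the core's supply for a given pair. Put
$$N_\theta=\max\bigl(0,\lceil(\theta-S)/\Lambda\rceil\bigr).$$
The bundles outside the core supply at least $\Lambda N_\theta$.

Order the strips of each segment, and number the strips along each path from the root of a block. *Layer $j$* consists of the strips numbered $j$ in the $h$-blocks of budget $\theta$. It meets each path at most once and contains at most $nB$ strips. Attach layers $1,\dots,N_\theta$ to bundles, giving each bundle at most one layer per $\Lambda$ units that it supplies to $(h,\theta)$. Reinsert all later layers into the core.

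Consider a path that originally carried $t$ strips and had other weight $c$. Then $c\le C$ and $c+\Lambda t\le\theta$. Its weight in the core is now
$$c+\Lambda\max(0,t-N_\theta)\le S.$$
Indeed, if $t>N_\theta$ this weight is at most $\theta-\Lambda N_\theta$, and otherwise it is at most $\min(\theta,C)$. The reinserted strips lie on at most $nB$ paths, so the core still has few nodes.

*Step 5: reassembly.* There are three kinds of items: bundles with their attached layers, weightless pumps from segments, and floating pumps. Each has $B^{O(1)}$ nodes and slots.

Insert any multiset of items of the first two kinds into the core, and fill the slots arbitrarily. The priorities are then admissible. The ramps supply the blocks of budget at most $2B$. For a large budget, the core supplies its own blocks, and each added layer raises their height by at most $\Lambda$ while bringing at least $\Lambda$ supply.

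Regard each item as a shape, whose vector is $A\Psi$ of its nodes. Define the core's vector likewise, subtracting $b$. The original tree gives a plan of value zero. Apply Lemma 6 with $Q=B^{O(1)}$ and $k=KB^{O(n)}$. We obtain a plan of value zero and size at most $KB^g$, where $g=2^{\mathrm{poly}(n)}$ depends only on $n$.

Assemble this plan, spreading its floating pumps evenly over the $K$ hosts with the appropriate head. Each host receives at most $B^g$ pumps. These need additional height at most $B^gnW+2B\le K$, which is the weight reserved in Step 1. Removing the reserved weights leaves a good tree of doubly exponential size. ∎

To decide the problem, guess the stages, a good tree of this size, and its priorities. All conditions can be checked in time polynomial in the size of the guess and the input. This completes the proof of Theorem 1.

**Corollary 8.** *For weakly synchronised fork–join rbGTRS, space-constrained reachability is NEXPTIME-complete when $s$ is given in binary.*

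*Proof.* For hardness, take $N=2^q$ in Section 4.1 and replace the arithmetic gadgets by binary constants.

For membership, Lemma 5 lets us take all priorities in $[0,s]$. Annotate long nonterminals with their priorities and local nonterminals with height bounds. This gives a grammar of exponential size. Admissibility becomes a Presburger condition on its production counts: if an $h$-block of priority $\theta$ occurs, then $\theta\le S_h(\theta)$. The production counts of a grammar have an existential Presburger description computable in polynomial time [17], and satisfiability of such formulas is in NP. ∎

## 5 Counting Invariants

A space bound is a linear inequality whose coefficients all have the same sign. We now allow both signs, and return to the general NTA rules of [7]. Two disjoint sets of leaf symbols are designated *debits* and *credits*. A run is *solvent* if none of its trees has more debits than credits.

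**Theorem 9.** *Existence of a solvent run between two symbolic config-sets is undecidable for rbGTRS with NTA rules. This holds with one control state and with counters that are only incremented and occur in no guard.*

*Proof.* We run gadgets in sequence at the root, using fresh symbols for each. The inequality $z\le xy$ is enforced much as before. Push $y$ frames that each carry a credit leaf. Make $x$ probes of total height $z$, using frames that each carry a debit leaf. Then pop the credits.

A second gadget enforces $z\ge y(y+1)/2$. It creates one credit and two idle threads. An idle thread may take a *loan* of any size $k$, in three steps:

1. One NTA rule replaces the thread by a comb with $k$ debit leaves and a special root symbol.
2. The debits are rewritten to credits one at a time, each incrementing $z$.
3. Once no debit remains, one NTA rule replaces the whole comb by the idle leaf.

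The first thread finishes with one distinguished loan, whose size is also counted in $y$. The gadget can then end once the second thread is idle.

In a solvent run, a new loan is at most one larger than the other thread's current loan, taken as zero if there is none. So the largest size seen grows by at most one at a time. Loans of all sizes $1,\dots,y$ must therefore occur, and $z\ge y(y+1)/2$.

Equality can be attained. The threads alternate loans of sizes $1,\dots,y$, and each loan ends after the next has been converted to credits.

Together, the gadgets enforce $z=\tau(y)$, where $\tau(y)=y(y+1)/2$. Since
$$xy=\tau(x+y)-\tau(x)-\tau(y),$$
we can express any system of polynomial equations over $\mathbb N$. Solvability of such systems is undecidable [13]. ∎

## 6 Extensions and Future Work

For weakly synchronised fork–join systems with reversal-bounded counters, one space variable raises the complexity of reachability from NP to 2-NEXPTIME. With regular rules, one counting inequality with mixed signs makes it undecidable.

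We leave two intermediate cases open. The first is space-constrained reachability with general NTA rules, which can allocate unboundedly many nodes in one step. The second is the semaphore extension of Corollary 3, where a thread may release units that it never acquired. Our lower bound applies to both, but we have not shown either to be decidable.

## A Proof of Lemma 6

Put
$$G=5n+60,\qquad J=(n+1)(n+2),\qquad M_j=Q^{5G^j},\qquad M_*=M_{J+1}.$$
Choose $\gamma$ so that $Q^\gamma=M_*^{cn}$ for a sufficiently large constant $c$. Take a plan of value zero and least size $L$, and suppose $L>kQ^\gamma$.

We construct a smaller plan. We first scale its counts down using linear algebra. We then realise the new counts by keeping a random sample of small subtrees. Sampling frees some height, which we use to correct the sampling error.

**Pieces.** The *room* of a node is the bound of its slot minus the weights of its proper ancestors. Colour each node by its head and room. There are at most $Q^2$ colours, and we mark one node of each.

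Repeatedly cut out a smallest unmarked pump whose top and hole have the same colour. Call it a *loop*. Its spine is weightless and has at most $n$ nodes. Treat it as an additional shape, with its side trees filling slots bounded by their room, and count its spine towards the size. Any number of copies can be reinserted above the marked node of its colour, provided that node survives and its room does not decrease.

In all remaining fillings, including those of loops, any pump between equal colours contains a mark. Their depth is therefore at most $Q^2(Q^2+1)\le Q^5$.

A *piece* is the filled core, a filled shape or a filled loop. *Freeze* the core and the pieces containing marks. Unfrozen pieces may be deleted or duplicated.

The *type* of an unfrozen piece of size at most $M_*$ is its value together with its size. There are $M_*^{O(n)}$ types, and we may make pieces of equal type identical.

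Any $n+2$ types satisfy a non-trivial integer linear dependence with coefficients bounded by some $R=M_*^{O(n)}$. If all of them occur at least $R$ times, use the dependence to increase the vector of multiplicities lexicographically. This preserves the value and size, so the process terminates.

Afterwards, at most $n+1$ *common* types occur at least $R$ times. Freeze the other pieces of size at most $M_*$. By the choice of $c$, the number of frozen pieces plus $k$ is at most $L/M_*$.

**A gap.** Each common type forms a class of pieces, and all other pieces form one further class. Let $x_{i,\rho}$ count production $\rho$ in the fillings of class $i$.

Consider the sizes of the common types and the ratios $L/x_{i,\rho}$. There are at most $J$ such numbers. So for some $M=M_j$ with $j\le J$, none lies in $(M,M^G]$.

Call a common type *small* if its size is at most $M$. There are at most $2L/M^G$ pieces not of a small type. Let $F$ be the forest of their fillings, and let $x_\rho$ count $\rho$ in $F$.

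Call $\rho$ *frequent* if $x_\rho\ge L/M$. Otherwise the gap gives $x_\rho\le(n+2)L/M^G$. The *anchors* of $F$ are its roots, its marked nodes, and its nodes with infrequent productions. There are at most $L/M^{G-1}$ anchors.

**Scaling the counts.** Let $z$ list the multiplicities of the small types and the counts of frequent productions in $F$. Keep all other data fixed. Then $z$ satisfies a system $Cz=e$ with two kinds of equations:

- the value of the plan is zero;
- for each $X$, the number of $X$-nodes in $F$ equals the number of roots with head $X$ plus the number of occurrences of $X$ in the right-hand sides of the productions used.

We call the latter the *flow equations*. There are at most $2n$ equations and $2n+1$ unknowns. Entries of $C$ are at most $M^2$ in absolute value, and those of $e$ are at most $L/M^{G-2}$. Subdeterminants of $C$ are at most $M^{5n}$ in absolute value.

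Decompose the polyhedron $\{z\ge0:Cz=e\}$ into vertices and rays [16]. By Carathéodory's theorem and Cramer's rule,
$$z=v+\sum_{i\le2n+1}\lambda_i g_i .$$
Here $v\ge0$ has entries at most $2nM^{5n}\|e\|_\infty$, and $\lambda_i\ge0$. Each $g_i$ is a non-negative integer vector with $Cg_i=0$ and entries at most $M^{5n}$.

Put $\beta=M^{-8}$ and
$$z'=z-\sum_i\lfloor(1-\beta)\lambda_i\rfloor g_i .$$
This is a non-negative integer solution, and
$$\|z'-\beta z\|_\infty\le L/M^{50}. \tag{1}$$

We shall realise the production counts in $z'$ by a forest that fits the slots of $F$ and retains the marked nodes without loss of room. With the multiplicities in $z'$, this gives a plan of value zero and size at most $\beta L+L/M^{40}<L$. That is the required contradiction.

**Sampling.** A *twig* is a maximal subtree of $F$ with no anchor and at most $M^{20}$ nodes. At each depth, at most $L/M^{50}+L/M^{20}$ nodes lie outside twigs. The depth is at most $M$, so at most $2L/M^{19}$ nodes lie outside twigs. Hence there are at most $4L/M^{19}$ twigs.

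Put $\Delta=3n^3W$, so that $2^{\Delta+1}\le M$. Let $\hat t$ be the $\Delta$th ancestor of the root of a twig $t$. Call $t$ *clear* if $\hat t$ exists and its subtree contains no anchor. We need two estimates.

First, an unclear twig has its root within distance $\Delta$ below a node whose subtree contains an anchor. There are at most $L/M^{48}$ such twigs, and their total size is at most $L/M^{28}$.

Second, there are at most $4L/M^{17}$ pairs of twigs $(t,t')$ with $t'$ below $\hat t$. Indeed, $t'$ has at most $M$ ancestors, and each is $\hat t$ for at most $M$ twigs $t$.

Select each twig independently with probability $p=(1-M^{-4})\beta$. Call a selected twig $t$ *isolated* if it is clear and no other selected twig lies below $\hat t$. With positive probability, all of the following hold.

- **(a)** At most $\beta L/M^{17}$ twigs are selected. This follows from Markov's inequality.
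- **(b)** The selected twigs that are not isolated have total size at most $\beta L/M^4$. This also follows from Markov's inequality, since the expectation is at most $pL/M^{28}+4p^2M^3L\le5\beta L/M^5$.
- **(c)** Each frequent $\rho$ occurs $px_\rho\pm\beta L/M^{10}$ times in the selected twigs. This follows from Chebyshev's inequality, since the variance is at most $M^{20}L$ and $L\ge M^{60}$.

Fix such a selection. Cut out pumps that avoid all anchors and selected twigs until none remains. By (a) and the count in Section 2, at most $2\beta L/M^{16}$ nodes remain outside the selected twigs. The resulting forest $F'$ therefore has counts
$$x'_\rho=px_\rho\pm\beta L/M^9 \tag{2}$$
for frequent $\rho$. The other counts are unchanged, and no surviving node has lost room.

Every isolated twig $t$ has gained room at least $2n^2W$. To see this, consider the $\Delta$ nodes from $\hat t$ to the parent of $t$. In $F$, any $n$ consecutive nodes of this path have positive total weight, since otherwise there would be an unmarked pump between equal colours. The path thus has weight at least $3n^2W$. In $F'$, its surviving nodes have distinct heads, so their weight is at most $nW$.

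**Correcting the counts.** For frequent $\rho$, let $d_\rho=z'_\rho-x'_\rho$. Let $d_\rho=0$ otherwise. By (1), (2) and $x_\rho\ge L/M$,
$$d_\rho=\beta x_\rho/M^4\pm2\beta L/M^9\ge0\quad\text{for frequent }\rho,\qquad\sum_\rho d_\rho\le2\beta L/M^4 .$$
Moreover, $d$ satisfies the flow equations with no roots.

Write $d$ as a sum of minimal non-zero solutions over $\mathbb N$ of these equations. Each summand is the production count of a pump. Indeed, match its right-hand side occurrences with its heads. Every production instance then has exactly one parent, so by minimality the instances form one cycle with trees attached. Cutting the cycle gives a pump.

Minimality also bounds the length of its spine and the depth of its side trees by $n$. Its height is therefore at most $2nW$. We have at most $2\beta L/M^4$ pumps to insert, each with the head of a frequent production.

For each such head $X$, properties (b) and (c) give at least $\beta L/(2M)$ nodes with head $X$ in isolated twigs. At least $\beta L/(2M^2)$ of them had the same depth in $F$, and so are incomparable. This is enough to insert each pump with head $X$ above a different one of them.

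A path meets at most one inserted pump for each head. Its weight thus grows by at most $2n^2W$, which is covered by the room that its twig has gained. No marked node lies in a twig. The resulting forest fits its slots, retains the marked nodes without loss of room, and has the counts prescribed by $z'$. This completes the proof. ∎
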